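# Feature-Based Dynamic Pricing with Near-Optimal Regret at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic pricing in which each valuation is a linear function of $d$ features plus i.i.d. noise of unknown distribution, and the seller observes only whether each item sells. Over $T$ rounds, the optimal regret is known to be at most polylogarithmic in $T$ without noise, and of order $T^{2/3}$ with noise of constant size. We determine the rate between these extremes. For noise with second moment at most $\sigma^2$, we give a polynomial-time policy with regret
$$\widetilde O\big(d+\sigma^{4/9}T^{2/3}+d^{1/3}(\sigma T)^{2/3}\big).$$
The policy is not told $\sigma$, and the noise distribution may have atoms. Our lower bounds match up to logarithmic factors for every fixed $d$, and they match in all three parameters when $\sigma\le\max\{d^{-3/2},\sqrt{d/T}\}$. For fixed $d$, the same policy attains the minimax rate $\widetilde\Theta\big(1+(\sigma^{k/(k+1)}T)^{2/3}\big)$ under a $k$-th moment bound, simultaneously for all $k\ge1$. For sub-Gaussian noise, this improves the known rate $\sigma^{1/3}T^{2/3}$ to the optimal $(\sigma T)^{2/3}$. We also give a variant for adaptively chosen features.

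## 1 INTRODUCTION

A seller who posts prices learns one bit about each buyer, namely whether the valuation was at least the price. When products are described by features, learning from such feedback has mostly been studied in two settings. If the features determine the valuation, the problem is a form of binary search and the regret grows doubly logarithmically in $T$ (Kleinberg and Leighton, 2003; Liu et al., 2021). If the valuation also contains noise of unknown distribution, the seller must learn a demand curve and the regret is of order $T^{2/3}$ (Xu and Wang, 2022; Tullii et al., 2024). Good features explain most of a valuation but not all of it, which leads to the following question:

> *How does the optimal regret depend on the size of the noise?*

Cohen et al. (2020) gave an upper bound of order $\sigma^{1/3}T^{2/3}$ for $\sigma$-sub-Gaussian noise. Xu and Wang (2021) pointed to small $\sigma$ as an unresolved difficulty even when the noise distribution is known. We answer the question, up to logarithmic factors, for unknown noise distributions under any moment bound of order $k\ge1$. The answer depends on the tails: it is $\sigma^{4/9}T^{2/3}$ under a variance bound and $\sigma^{2/3}T^{2/3}$ for sub-Gaussian noise.

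### 1.1 Problem Setup

**Valuation model.** There is an unknown vector $\theta\in[-1,1]^d$ and an arbitrary sequence of features $x_1,\dots,x_T\in[-1,1]^d$, fixed in advance. Adaptively chosen features are treated in Section 4.2. The valuation in round $t$ is
$$v_t=u_t+\xi_t,\qquad u_t=\langle\theta,x_t\rangle ,$$
where the $\xi_t$ are i.i.d. copies of a random variable $\xi$ of unknown distribution. We use the normalization $u_t,v_t\in[0,1]$, so $|\xi|\le1$. Our upper bounds do not need $\mathbb E\xi=0$, and our lower bounds hold even when it is imposed.

**Pricing protocol.** In each round $t=1,\dots,T$:

1. The seller observes $x_t$ and posts a price $p_t\ge0$.
2. The seller observes $y_t=\mathbf 1\{v_t\ge p_t\}$ and earns $p_ty_t$.

The seller knows only $d$ and $T$. We assume $T\ge\max\{d,2\}$.

**Seller's goal.** The benchmark is a seller who knows both $\theta$ and the noise distribution.

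**Definition 1 (Regret).** Let $\mathrm{OPT}_t=\max_{p\ge0}\,p\Pr(u_t+\xi\ge p)$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T(\mathrm{OPT}_t-p_ty_t).$$
For $k\in[1,\infty]$ and $\sigma\in[0,1]$, the minimax regret $R_k^*(d,\sigma,T)$ is the infimum over policies of the worst-case regret over instances with $\|\xi\|_k\le\sigma$.

**Notation.** We write $L=\log(2dT)$ and $\sigma_k=\sigma^{k/(k+1)}$, with $\sigma_\infty=\sigma$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ and $\widetilde\Theta$ hide powers of $L$.

### 1.2 Summary of Contributions

- We give a policy whose regret adapts to the size and the tails of the noise without knowing either (Theorem 3). It assumes no density, smoothness or shape condition.
- We prove lower bounds (Theorems 5 and 6) showing that its dependence on $(\sigma,T)$ is optimal up to logarithmic factors. At low noise, its dependence on $d$ is optimal too (Corollary 7). At higher noise, a gap of at most $d^{1/3}$ remains under a variance bound.
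- We determine the rate in $(\sigma,T)$ for every moment order and for sub-Gaussian noise (Theorem 8), and we extend it to adaptively chosen features (Theorem 9).

### 1.3 Related Work

**Noiseless and nearly noiseless pricing.** Kleinberg and Leighton (2003) proved that the regret is $\Theta(\log\log T)$ for a single unknown valuation. With features, Cohen et al. (2020) obtained $O(d^2\log T)$, and Liu et al. (2021) obtained $O(d\log\log T+d\log d)$. Cohen et al. (2020) also treat $\sigma$-sub-Gaussian noise. They obtain logarithmic regret when $\sigma$ is roughly $1/T$ or smaller, and $\widetilde O(\mathrm{poly}(d)(1+\sigma^{1/3}T^{2/3}))$ in general. To our knowledge, this is the closest earlier result. Theorem 8 shows that $\sigma^{1/3}T^{2/3}$ is the minimax rate under only a first moment bound, and that every higher moment improves on it.

**Known noise distribution.** Logarithmic regret is possible when the noise distribution is known and satisfies log-concavity conditions (Javanmard and Nazerzadeh, 2019; Xu and Wang, 2021). The constants in these bounds grow as $\sigma$ decreases.

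**Unknown noise distribution.** Xu and Wang (2022) gave upper and lower bounds of order $T^{3/4}$ and $T^{2/3}$. Tullii et al. (2024) achieved $\widetilde O((dT)^{2/3})$ for noise with a Lipschitz CDF; see also Gong et al. (2024). Xu and Wang (2026) obtained $\widetilde O(T^{2/3})$ without the Lipschitz condition. These bounds do not vanish with $\sigma$. We follow Tullii et al. (2024) in separating valuation estimation from a demand table that is shared across features. Their estimation rounds draw prices uniformly from the whole range, which gives labels of constant variance however small the noise is.

**Estimation from 1-bit feedback.** Feldman (2017) and Lau and Scarlett (2026a,b) estimate a scalar mean with an error governed by the variance, by first locating the distribution and then working on regions of exponentially growing width. Our labels in Step 1 use the construction of Lau and Scarlett, with a uniformly random threshold in each region. We combine it with three standard tools: querying only when a leverage score is large (Cesa-Bianchi et al., 2009), keeping separate data for each accuracy level (Auer, 2002), and taking medians of independent estimates.

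## 2 POLICY AND UPPER BOUND

The exponent $4/9$ has a simple explanation. Pricing at $u_t-s$ gives up $s$ on each sale and loses the sale with probability up to $\sigma^2/s^2$. These costs balance at $s=\sigma^{2/3}$. The best price then depends on the lowest $s$-fraction of the valuations, so only about $sT$ buyers are informative. Replacing $T$ by $sT$ in the classical rate gives $(sT)^{2/3}=\sigma^{4/9}T^{2/3}$.

Attaining this rate requires estimating $u_t$ much more accurately than $s$. Each estimation round can cost a constant amount of revenue, so the number of such rounds must shrink with the noise.

### 2.1 Description of the Policy

The policy runs in epochs. Each epoch has a guess $B\in\{d,2d,4d,\dots\}$ for the regret, starts with no data, and uses the parameters
$$\epsilon=\frac BT,\qquad \bar s=\frac{B^{3/2}}T,\qquad \bar\gamma=\frac{\bar s}{\sqrt d}.\tag{1}$$
If $B>T$, the policy posts the price $0$ in all remaining rounds. Below, $C_1,\dots,C_4$ are sufficiently large absolute constants, chosen in that order. A negative price is always replaced by $0$, which gives the same feedback because $v_t\ge0$.

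Let $I$ be the least integer with $4^I\ge C_1\sqrt{dL}$, where $C_1$ is large enough that $I\ge5$. Let $J=\lceil\log_2(1/\epsilon)\rceil$, and define
$$h_j=2^{-j},\qquad g_j=\bar\gamma+h_{j-1},\qquad \rho_{j,i}=2^{i+3}g_j\quad(0\le i\le I+1).$$

Each round passes through *levels* $j=1,\dots,J$. Level $j$ receives a *center* $c$, which is the estimate produced by level $j-1$, or $0$ if $j=1$. It either uses the round for a query or passes on a finer estimate. For a sign $\kappa\in\{\pm1\}$ and a distance $w\ge0$, posting $c+\kappa w$ gives a *hit* if $\kappa=+1$ and the item sells, or if $\kappa=-1$ and it does not.

1. **Labels.** Split $[0,\rho_{j,I+1})$ into the $I+2$ regions $[0,\rho_{j,0})$ and $[\rho_{j,i},\rho_{j,i+1})$ for $0\le i\le I$. To label a round, level $j$ draws a sign $\kappa$, a region $A$ and a point $w\in A$, each uniformly. It posts $c+\kappa w$ and sets
$$Z=c+2(I+2)\,\kappa\,|A|\,\mathbf 1\{\text{hit}\}.\tag{2}$$

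2. **Tail check.** Level $j$ spends the first rounds that reach it on a test. For each $i\in\{0,\dots,I\}$ and each sign $\kappa$, it posts $c+\kappa\rho_{j,i}$ in $m=\lceil C_24^IL\rceil$ rounds. It raises an *alarm* if more than $4^{-i}m$ of these rounds are hits.

3. **Regression.** After the test, level $j$ maintains $M=2\lceil C_2L\rceil+1$ ridge regressors on the vectors $\tilde x=(x,1)$. Each has its own data and its own matrix $V=\lambda\,\mathrm{Id}+\sum\tilde x\tilde x^\top$. Set
$$\lambda=\frac1{(d+1)T^2},\qquad \tau_j=\frac{h_j^2}{2^{15}(I+2)^2g_j^2}.$$
If some regressor has $\tilde x_t^\top V^{-1}\tilde x_t>\tau_j$, the round is labeled and given to the first such regressor. Otherwise, the level passes on the median of the $M$ predictions $\tilde x_t^\top V^{-1}\sum Z\tilde x$.

4. **Pricing.** A round that passes all levels, with final estimate $\hat u_t$, is a *pricing round*. (If $J=0$, then $\hat u_t=0$.) Define a grid of offsets by
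$$a_0=-3,\qquad a_{i+1}=a_i+\delta_i,\qquad \delta_i=\begin{cases}\epsilon&\text{if }a_i\le8\bar s,\\ \epsilon/\bar s&\text{otherwise.}\end{cases}$$
The *cells* are the indices $i$ with $a_i\le2$. If cell $i$ has been played $n\ge1$ times with sale frequency $\bar y$, let
$$U_i=\max\{z\in[0,1]:z-\bar y\le\mathrm{rad}_n(z)\},\qquad \mathrm{rad}_n(z)=C_3\Big(\sqrt{\tfrac{z(1-z)L}{n}}+\tfrac Ln\Big).$$
For an unplayed cell, let $U_i=1$. The policy plays a cell attaining
$$Q_t=\max_i\,(\hat u_t+a_{i+1}+2\epsilon)\,U_i\tag{3}$$
and posts $\hat u_t+a_i$.

5. **Doubling.** The epoch ends, and $B$ is doubled, when an alarm is raised or when the sum of $Q_t-p_ty_t$ over its pricing rounds exceeds $C_4L^2B$.

**Remark 2.** The levels do not estimate $u_t$ itself. Certifying an estimate of a mean would require ruling out rare large values of the noise, which is too costly when $\sigma$ is small and unknown. Instead, they estimate $u_t+b$ for an unknown shift $b$ that is common to all rounds, and the offsets in Step 4 absorb this shift. The tail check certifies this weaker guarantee cheaply. As a result, $Q_t\ge\mathrm{OPT}_t$ holds even when $B$ is too small, so Step 5 monitors an observable upper bound on the regret.

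### 2.2 Upper Bound

The guarantee involves two measures of the noise:
$$s=\min\{z\ge0:\Pr(|\xi|>z)\le z\},$$
$$\gamma=\min\big\{z\ge0:\Pr(|\xi|>2^iz)\le\tfrac12\,4^{-i}\text{ for }i=0,\dots,I\big\}.$$
The first is the Ky Fan distance from $\xi$ to $0$, and it governs the cost of learning the demand curve. The second measures the bulk of the distribution, and it governs the cost of learning $\theta$.

**Theorem 3.** On every instance, the policy of Section 2.1 satisfies
$$R_T\lesssim L^5\Big(d+(sT)^{2/3}+d^{1/3}(\gamma T)^{2/3}\Big).$$
The same bound holds for $\sum_t(\mathrm{OPT}_t-p_ty_t)$ with probability at least $1-1/T$.

The proof is in Appendix A. If $\mathbb E\xi^2\le\sigma^2$, Markov's inequality gives $s\le\sigma^{2/3}$ and $\gamma\le\sqrt2\,\sigma$. Hence
$$R_T=\widetilde O\Big(d+\sigma^{4/9}T^{2/3}+d^{1/3}(\sigma T)^{2/3}\Big).\tag{4}$$

**Remark 4 (Computational complexity).** An epoch has $O(L^2)$ regressors and $O(T/B)$ cells. With rank-one updates of $V^{-1}$, a round takes $O(d^2L^2+T/B)$ arithmetic operations.

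## 3 LOWER BOUNDS

The first lower bound gives the dependence on $\sigma$ and $T$, and its second term is present even without features. The second gives the cost of learning $\theta$. Both hold for policies that know $\sigma$ and $k$, and both are proved in Appendix B.

**Theorem 5.** For all $k\in[1,\infty]$,
$$R_k^*(d,\sigma,T)\gtrsim d+(\sigma_kT)^{2/3}.$$

**Theorem 6.** For each $k\in[1,\infty)$, there is a constant $c_k>0$ such that
$$R_k^*(d,\sigma,T)\ge c_k\min\Big\{d^{1/3}(\sigma T)^{2/3},\ \sqrt{d\,\sigma_kT}\Big\}.$$

Theorem 5 adapts the hidden-bump construction of Kleinberg and Leighton (2003). We place it in a lower tail whose width and mass are both of order $\sigma_k$.

Theorem 6 uses a noise distribution for which the revenue curve has a kink at the best price. The seller can locate the kink in two ways. Prices in the bulk of the distribution are informative but costly, and they give the first term of the minimum. Prices near the kink are cheap but uninformative, and they give the second.

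**Corollary 7.** For every fixed $d$, we have $R_2^*=\widetilde\Theta(1+\sigma^{4/9}T^{2/3})$ uniformly over $\sigma\in[0,1]$. For arbitrary $d$, if $\sigma\le\max\{d^{-3/2},\sqrt{d/T}\}$, then
$$R_2^*(d,\sigma,T)=\widetilde\Theta\Big(d+\sigma^{4/9}T^{2/3}+d^{1/3}(\sigma T)^{2/3}\Big).$$

*Proof.* The third term of (4) is $(d\sigma^{2/3})^{1/3}$ times the second. Hence Theorem 5 matches (4) when $d$ is fixed or $\sigma\le d^{-3/2}$. When $\sigma^2T\le d$, the minimum in Theorem 6 equals its first term. ∎

Outside this range, our bounds may differ by a factor of up to $(d\sigma^{2/3})^{1/3}$ beyond logarithms. We do not claim that the dependence on $d$ is optimal there.

## 4 VARIATIONS AND REFINEMENTS

### 4.1 Other Tail Conditions

The policy takes no noise parameter as input, so Theorem 3 applies to all tail conditions at once.

**Theorem 8.** For fixed $d$ and every $k\in[1,\infty]$,
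$$R_k^*(d,\sigma,T)=\widetilde\Theta\big(1+(\sigma^{k/(k+1)}T)^{2/3}\big).$$
For noise satisfying $\Pr(|\xi|>z)\le2e^{-z^2/(2\sigma^2)}$, the minimax regret is $\widetilde\Theta(1+(\sigma T)^{2/3})$. The policy of Section 2.1 attains all of these rates.

*Proof.* If $s\le4^{-I}/2$, then $\gamma\le s$. Otherwise $\gamma\le1<2\cdot4^Is$. In both cases $\gamma\lesssim\sqrt{dL}\,s$, so Theorem 3 gives
$$R_T=\widetilde O\big(d+(dsT)^{2/3}\big).$$
Under a $k$-th moment bound, $s\le\sigma_k$ by Markov's inequality. In the sub-Gaussian case, $s\le\max\{\sigma\sqrt{2\log(2T)},1/T\}$. The lower bounds come from Theorem 5, where the case $k=\infty$ covers sub-Gaussian noise. ∎

For fixed $d$, polylogarithmic regret therefore persists up to $\sigma\approx T^{-1}$ for sub-Gaussian noise, but only up to $\sigma\approx T^{-3/2}$ under a variance bound.

The upper bounds also cover unbounded noise, such as small Gaussian noise, provided that $u_t\in[a,1-a]$, that $\Pr(|\xi|>a)\le T^{-2}$, and that the benchmark uses prices in $[0,1]$. To see this, replace $\xi$ by $\xi\mathbf 1\{|\xi|\le a\}$. This does not increase $s$ or $\gamma$. It changes each $\mathrm{OPT}_t$ by at most $T^{-2}$, and it changes the run with probability at most $1/T$.

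### 4.2 Adaptively Chosen Features

Now let $x_t$ depend on the entire history before round $t$, subject to the same normalization.

**Theorem 9.** For adaptively chosen features, there is a polynomial-time policy, knowing only $d$ and $T$, with
$$R_T\lesssim L^7\Big(d^2+(sT)^{2/3}+(d\gamma T)^{2/3}\Big).$$

In particular, all the rates for fixed $d$ are unchanged. The policy replaces the median in Step 3 by a single regressor with a smaller threshold $\tau_j$. The details are in Appendix C.

## 5 CONCLUSION

We determined, up to logarithmic factors, how the minimax regret of feature-based pricing depends on the size of an unknown noise distribution. The relevant scale is the Ky Fan distance $s$, the rate is $(sT)^{2/3}$, and one efficient policy attains it without prior information about the noise. Our results do not give the exact dependence on $d$ outside the range of Corollary 7. They also leave logarithmic gaps: at $\sigma=0$, our bound is $O(dL^5)$, whereas doubly logarithmic regret in $T$ is possible.

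# Supplementary Material

## A Proof of Theorem 3 (Upper Bound)

Fix an epoch with $B\le T$ and condition on the history before it. We analyze the epoch as if it continued until round $T$, ignoring the stopping rule. The actual epoch is a prefix of this process. By (1), we have $1/T\le\epsilon\le\min\{1,\bar s\}$ and $\bar\gamma\le\bar s$.

### A.1 Valuation Estimates

**Lemma 10.** The levels use $O(dL^5(1+\bar\gamma^2/\epsilon^2))$ rounds. Moreover, there is a deterministic $b\in[-1,1]$ such that the following hold with probability at least $1-T^{-4}$.

(a) Either an alarm is raised before any pricing round, or every pricing round satisfies
$$|\hat u_t-u_t-b|\le\epsilon.\tag{5}$$

(b) If $\gamma\le\bar\gamma$, then no alarm is raised and $|b|\le3(\bar\gamma+\epsilon)$.

*Proof.* **Step 1 (Counting rounds).** Each label given to a regressor at level $j$ multiplies $\det V$ by more than $1+\tau_j$. Since $\|\tilde x\|^2\le d+1$, we always have $\det V\le(\lambda+T)^{d+1}$. The number $n$ of labels held by one regressor therefore satisfies
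$$n\le\frac{(d+1)\log(1+T/\lambda)}{\log(1+\tau_j)}\le\frac{C_0\,dL}{\tau_j},\tag{6}$$
where $C_0$ does not depend on $C_1$ or $C_2$. As $I,J,M\lesssim L$, the total number of rounds used is at most
$$\sum_{j=1}^J\Big(2(I+1)m+\frac{MC_0dL}{\tau_j}\Big)\lesssim dL^4\sum_{j=1}^J\Big(1+\frac{\bar\gamma^2}{h_j^2}\Big)\lesssim dL^5\Big(1+\frac{\bar\gamma^2}{\epsilon^2}\Big).$$

**Step 2 (The target of each level).** Let $r_j=\rho_{j,I+1}$, and let $[z]_r$ denote the projection of $z$ onto $[-r,r]$. Define
$$b_0=0,\qquad \eta_j=\xi-b_{j-1},\qquad b_j=b_{j-1}+\mathbb E[\eta_j]_{r_j},\qquad b=b_J .$$
Thus $b_j$ is the mean of the projection of $\xi$ onto $[b_{j-1}-r_j,\,b_{j-1}+r_j]$. That projection lies between $\xi$ and $b_{j-1}$, so $|b_j|\le1$ by induction.

Call level $j$ *accurate* if each estimate it passes on is within $h_j$ of $u_t+b_j$. Level $0$, whose estimate is always $0$, is accurate. Call level $j$ *valid* if
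$$\Pr\big(|\eta_j|>\rho_{j,i}+h_{j-1}\big)\le4^{1-i}\qquad\text{for }i=0,\dots,I.\tag{7}$$
Validity is a deterministic property of the noise distribution.

The assignment of rounds to levels, tests and regressors depends only on the features. The centers given to level $j$ depend only on the noise and random choices in rounds used by lower levels. In Steps 3–5 we condition on these, and we suppose that level $j-1$ is accurate. The rounds used by level $j$ are then independent. In each of them, $v_t-c$ has the law of $\eta_j+e_t$, where
$$e_t=u_t+b_{j-1}-c$$
is fixed and $|e_t|\le h_{j-1}\le g_j$.

**Step 3 (An invalid level raises an alarm).** Suppose that (7) fails at $i$. Then for one of the two signs, each of the $m$ test rounds is a hit with probability more than $2\cdot4^{-i}$. By the Chernoff bound, an alarm is raised except with probability $\exp(-4^{-i}m/4)\le e^{-C_2L/4}$. The test finishes before level $j$ passes on any estimate.

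**Step 4 (Labels at a valid level).** Integrating (2) over the sign, the region and the threshold gives
$$\mathbb E[Z\mid v_t]=c+[v_t-c]_{r_j}.$$
The difference $[\eta_j+e_t]_{r_j}-[\eta_j]_{r_j}-e_t$ is at most $|e_t|$ in absolute value, and it vanishes unless $|\eta_j|>r_j-h_{j-1}$. Since $r_j-h_{j-1}\ge\rho_{j,I}+h_{j-1}$, condition (7) gives
$$\mathbb EZ=u_t+b_j+\beta_t,\qquad|\beta_t|\le4^{1-I}h_{j-1}.\tag{8}$$

Next, (2) implies
$$\mathbb E(Z-c)^2\le2(I+2)\sum_A|A|^2\Pr(|v_t-c|\ge\inf A).$$
The first two regions have length $8g_j$. For $i\ge1$, the region starting at $\rho_{j,i}$ has length $2^{i+3}g_j$, and
$$\Pr(|v_t-c|\ge\rho_{j,i})\le\Pr(|\eta_j|>\rho_{j,i-1}+h_{j-1})\le4^{2-i}.$$
Every term of the sum is thus at most $2^{10}g_j^2$, and so
$$\mathrm{Var}(Z)\le2^{11}(I+2)^2g_j^2.\tag{9}$$

**Step 5 (A valid level is accurate).** Consider a round $t$ in which level $j$ passes on an estimate, and fix one regressor. Let $(\tilde x_\ell,Z_\ell)$ be its data, put $\alpha_\ell=\tilde x_t^\top V^{-1}\tilde x_\ell$, and let $\phi=(\theta,b_j)$. Its prediction differs from $u_t+b_j$ by
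$$\sum_\ell\alpha_\ell(Z_\ell-\mathbb EZ_\ell)+\sum_\ell\alpha_\ell\beta_\ell-\lambda\,\tilde x_t^\top V^{-1}\phi.\tag{10}$$
The weights are deterministic and satisfy $\sum_\ell\alpha_\ell^2\le\tilde x_t^\top V^{-1}\tilde x_t\le\tau_j$. We bound the absolute values of the three terms.

- By (9) and the choice of $\tau_j$, the first term has variance at most $h_j^2/16$. It is at most $h_j/2$ with probability at least $3/4$.
- By (6) and Cauchy–Schwarz, $\sum_\ell|\alpha_\ell|\le\sqrt{C_0dL}$. By (8), the second term is at most $h_j/4$ when $C_1$ is large.
- The third term is at most $\sqrt{\lambda\tau_j}\,\|\phi\|\le\sqrt{\tau_j}/T\le h_j/4$, since $h_j>1/(2T)$.

The regressors use disjoint rounds, so by Hoeffding's inequality their median errs by more than $h_j$ with probability at most $e^{-M/8}$.

We now proceed through the levels in order, taking a union bound over rounds and levels with $C_2$ large. All levels before the first invalid one are accurate, and the first invalid level, if there is one, raises an alarm. Since $h_J\le\epsilon$, this proves (a).

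**Step 6 (A sufficient guess raises no alarm).** Suppose $\gamma\le\bar\gamma$. We show by induction that $|b_j|\le3(\bar\gamma+h_j)$. If $|b_{j-1}|\le3g_j$, the interval $[b_{j-1}-r_j,b_{j-1}+r_j]$ contains $0$ and lies in $[-2r_j,2r_j]$. Hence
$$|b_j|\le\mathbb E\min\{|\xi|,2r_j\}\le\bar\gamma+\sum_{i=0}^{I-1}2^i\bar\gamma\cdot\tfrac12 4^{-i}+r_j4^{-I}\le2\bar\gamma+\frac{g_j}2\le3(\bar\gamma+h_j),$$
where we used $r_j=2^{I+4}g_j$ and $I\ge5$.

Consequently, the event in (7) implies $|\xi|>2^i\bar\gamma$, so every level is valid. When level $j-1$ is accurate, a hit at distance $\rho_{j,i}$ implies
$$|\xi_t|\ge\rho_{j,i}-4g_j>2^i\bar\gamma,$$
which has probability at most $4^{-i}/2$. By the Chernoff bound, each test raises an alarm with probability at most $e^{-C_2L/6}$. A union bound gives (b). ∎

### A.2 Pricing Rounds

We use the following consequence of Freedman's inequality (Freedman, 1975). Let $X_1,\dots,X_T$ be martingale differences with $|X_t|\le1$, and let $\Sigma_n$ be the sum of the first $n$ conditional variances. With probability at least $1-\delta$, for all $n\le T$,
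$$\Big|\sum_{t\le n}X_t\Big|\lesssim\sqrt{\Sigma_n\log(2T/\delta)}+\log(2T/\delta).\tag{11}$$
This form follows by a union bound over the values of $\lceil\Sigma_n\rceil$.

**Lemma 11.** Outside an event of probability $T^{-4}$, the following hold whenever (5) is satisfied in all pricing rounds with $|b|\le1$.

(a) Every pricing round has $Q_t\ge\mathrm{OPT}_t$.

(b) If also $s\le\bar s$ and $|b|\le6\bar s$, then every partial sum of $Q_t-p_ty_t$ over pricing rounds is at most $C_4L^2B$.

*Proof.* **Step 1 (Concentration).** Let $P_t$ be the probability of a sale in round $t$, given the past, $x_t$ and $p_t$. For a cell played $n\ge1$ times, let $\mu$ be the average of $P_t$ over these plays. By concavity, their conditional variances sum to at most $n\mu(1-\mu)$.

We apply (11) to each of the $O(T)$ cells, and also to the sequence $p_t(P_t-y_t)$ over pricing rounds. The rest of the proof is deterministic on the resulting event. For large $C_3$, we have $|\bar y-\mu|\le\mathrm{rad}_n(\mu)$ for all cells at all times. Therefore
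$$0\le U_i-\mu\le\mathrm{rad}_n(U_i)+\mathrm{rad}_n(\mu).$$
Since $z(1-z)$ is $1$-Lipschitz, solving this inequality gives
$$U_i-\mu\lesssim\sqrt{z(1-z)L/n}+L/n\qquad\text{for both }z=\mu\text{ and }z=U_i.\tag{12}$$

**Step 2 (Optimism).** Let $p^*\in[0,1]$ be optimal in round $t$, and let $w^*=p^*-u_t-b\in[-2,2]$. Choose the cell $i$ with $a_i\le w^*-\epsilon<a_{i+1}$. In any earlier play $t'$ of this cell, the item sold exactly when
$$\xi_{t'}\ge\hat u_{t'}-u_{t'}+a_i .$$
By (5), the right-hand side is at most $b+\epsilon+a_i\le p^*-u_t$. Hence $U_i\ge\Pr(u_t+\xi\ge p^*)$, which also holds if the cell is unplayed. Moreover $\hat u_t+a_{i+1}+2\epsilon\ge p^*$. This proves (a).

**Step 3 (Few cells are played).** From now on, assume the conditions of (b). Considering the price $\max\{u_t-\bar s,0\}$ gives
$$Q_t\ge\mathrm{OPT}_t\ge u_t-2\bar s.\tag{13}$$
Let $i$ be the cell played in round $t$, and put $\bar p_t=\hat u_t+a_{i+1}+2\epsilon$, so that $Q_t=\bar p_tU_i$. The highest cell always has a positive value in (3), so $\bar p_t>0$. We also have $p_t\le\bar p_t\le8$ and $\bar p_t-p_t\le\delta_i+2\epsilon$.

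By (13), $\bar p_t\ge u_t-2\bar s$, and so $a_{i+1}\ge-11\bar s$. The number $K$ of cells ever played therefore satisfies
$$K\lesssim\bar s/\epsilon=\sqrt B.$$

Define $S_i=\Pr(\xi\ge a_i+b-\epsilon)$. By (5), every play of cell $i$ has $P_t\le S_i$. If $a_i>8\bar s$, then $a_i+b-\epsilon>\bar s$, and so $S_i\le\bar s$. It follows that
$$\delta_iS_i\le\epsilon\qquad\text{for every cell }i.\tag{14}$$

First plays of cells contribute $O(K)$ to $\sum_t(Q_t-p_tP_t)$. For a play of cell $i$ that follows $n\ge1$ earlier plays, (14) gives
$$
\begin{aligned}
Q_t-p_tP_t&=\bar p_t(U_i-\mu)+(\bar p_t-p_t)\mu+p_t(\mu-P_t)\\
&\le W_t+3\epsilon+p_t\Delta_t,
\end{aligned}\tag{15}
$$
where $W_t=\bar p_t(U_i-\mu)$ and $\Delta_t=S_i-P_t\in[0,1]$.

**Step 4 (Played cells have small variance).** If $a_i>8\bar s$, then $\mu\le S_i\le\bar s$. If $a_i\le8\bar s$, then $\bar p_t\le u_t+18\bar s$, and (13) gives $\bar p_t(1-U_i)\le20\bar s$. Applying (12) with $z=\mu$ in the first case and $z=U_i$ in the second, we get
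$$W_t\lesssim\sqrt{\bar sL/n}+L/n.\tag{16}$$

**Step 5 (Jumps in the demand curve).** A single $\Delta_t$ can be large when the noise has an atom near the posted offset. We show that a cell with a large accumulated deficit can be selected only at a small price.

The threshold $u_t+a_i+b-\epsilon$ is met with probability $S_i$, and it is at least $\bar p_t-\delta_i-4\epsilon$. Hence $\mathrm{OPT}_t\ge(\bar p_t-\delta_i-4\epsilon)S_i$. Together with part (a) and (14), this gives $\bar p_tS_i\le\bar p_tU_i+5\epsilon$, that is,
$$\bar p_t(S_i-\mu)\le W_t+5\epsilon.\tag{17}$$

Let $N_i$ be the total number of plays of cell $i$. Let $D_t$ be the sum of $\Delta_{t'}$ over its plays $t'\le t$. Then $D_t\le n(S_i-\mu)+1$, so (16) and (17) yield
$$p_t(1+D_t)\lesssim A_i:=\sqrt{\bar sLN_i}+L+\epsilon N_i .$$
This also holds at the first play. Summing over the plays of cell $i$,
$$\sum_tp_t\Delta_t\lesssim A_i\sum_t\frac{\Delta_t}{1+D_t}\le A_i\log(1+T).\tag{18}$$

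**Step 6 (Summation).** Let $\Gamma$ be the sum of $Q_t-p_tP_t$ over all pricing rounds. Its terms are nonnegative by part (a). Combining (15), (16) and (18) with Cauchy–Schwarz gives
$$\Gamma\lesssim L\Big(\sqrt{\bar sLKT}+KL+\epsilon T\Big)\lesssim L^2B,$$
because $\bar sT=B^{3/2}$, $K\lesssim\sqrt B$ and $\epsilon T=B$.

It remains to replace $P_t$ by $y_t$. We have $0\le p_ty_t\le v_t\le1$ and $\mathbb E|\xi|\le2\bar s$. With expectations conditional on the past, $x_t$ and $p_t$, (13) gives
$$\mathrm{Var}(p_ty_t)\le\mathbb E|p_ty_t-u_t|\le\mathbb E(v_t-p_ty_t)+\mathbb E|\xi|\le6\bar s+Q_t-p_tP_t.$$
The conditional variances thus sum to at most $6B^{3/2}+\Gamma$. By (11), every partial sum of $p_t(P_t-y_t)$ is $O(L^2B)$. This proves (b) for large $C_4$. ∎

### A.3 Combining the Epochs

There are at most $T$ epochs. Hence, with probability at least $1-2T^{-3}\ge1-1/T$, Lemmas 10 and 11 hold in all of them. We work on this event.

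Consider an epoch with guess $B\le T$. Since $\bar\gamma^2/\epsilon^2=B/d$ and $B\ge d$, its levels use $O(L^5B)$ rounds. Each of these contributes at most $1$ to $\sum_t(\mathrm{OPT}_t-p_ty_t)$. By Lemmas 10(a) and 11(a) and the stopping rule, its pricing rounds contribute at most $C_4L^2B+1$. The epoch therefore contributes $O(L^5B)$. This is trivially true when $B>T$ as well.

Let
$$B^*=d+(sT)^{2/3}+d^{1/3}(\gamma T)^{2/3}.$$
If $B^*\le B\le T$, then $s\le\bar s$ and $\gamma\le\bar\gamma$ by (1). Lemma 10(b) then excludes an alarm and gives $|b|\le6\bar s$, and Lemma 11(b) excludes the other stopping condition. No guess exceeds $2B^*$, so the total over all epochs is $O(L^5B^*)$.

On the complementary event the sum is at most $T$, which adds at most $1$ to its expectation. ∎

## B Lower Bounds

We use Pinsker's inequality, the chain rule for KL divergence, and the bound
$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\frac{(p-q)^2}{q(1-q)}.$$
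Rounds that a construction does not use have feature vector equal to one already used. They can only add regret.

### B.1 Proof of Theorem 5 (Dependence on the Noise Level)

**Step 1 (The term $d$).** Let $\xi=0$, let $x_t$ be the $t$-th standard basis vector for $t\le d$, and draw the coordinates of $\theta$ independently and uniformly from $\{1/2,1\}$. In each of these rounds, the benchmark earns $3/4$ on average and any price earns at most $1/2$. Hence $R_k^*\ge d/4$.

**Step 2 (The hard family).** Let $\beta=\sigma_k/2\le1/2$. By Step 1, we may assume $\beta T\ge1$. Put
$$K=8\lceil(\beta T)^{1/3}\rceil,\qquad\Delta=\frac{\beta}{2K},\qquad z_i=1-\beta+\frac{i\beta}K\quad(0\le i\le K).$$
Let $F_0$ be the distribution on $\{z_0,\dots,z_K\}$ with $\Pr(v\ge z_i)=(1-\beta)/z_i$. Every $z_i$ earns revenue $1-\beta$, no price earns more, and every atom has mass at least $\Delta$. For $K/2<i\le K$, let $F_i$ be obtained from $F_0$ by moving mass $\Delta$ from $z_{i-1}$ to $z_i$.

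Each $F_i$ defines an instance in which $x_t$ is always the first basis vector, $\theta_1=\mathbb Ev$ and $\xi=v-\mathbb Ev$. Since $\Pr(v<1)\le\beta$, we have $1-\mathbb Ev\le\beta^2$. Thus $|\xi|\le\beta$ always, and $|\xi|\le\beta^2$ with probability at least $1-\beta$. For finite $k\ge1$,
$$\mathbb E|\xi|^k\le\beta^{k+1}+\beta^{2k}\le2\beta^{k+1}\le\sigma^k.$$
For $k=\infty$, we have $|\xi|\le\sigma$. All the instances are therefore admissible.

**Step 3 (Indistinguishability).** Let $N_i$ count the prices in $(z_{i-1},z_i]$. Under $F_0$, some $i>K/2$ has $\mathbb E_0N_i\le2T/K\le T/4$.

The sale probabilities under $F_0$ and $F_i$ differ only on this interval, where they differ by $\Delta$. There, under $F_i$, a sale has probability at least $1/2$ and a refusal has probability at least $(i-1)\Delta\ge\beta/4$. The KL divergence from the law of the transcript under $F_0$ to its law under $F_i$ is thus at most
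$$\frac{2T}K\cdot\frac{8\Delta^2}\beta=\frac{4\beta T}{K^3}\le\frac18.$$
Pinsker's inequality gives $\mathbb E_iN_i\le T/2$. Under $F_i$, every price outside the interval has regret at least $z_i\Delta\ge\Delta/2$. Hence
$$R_T\ge\frac{T\Delta}4\gtrsim(\beta T)^{2/3}.$$
Taking the larger of this bound and that of Step 1 completes the proof. ∎

### B.2 Proof of Theorem 6 (Dependence on the Dimension)

Assume $\sigma>0$. Let $\alpha=c\sigma$ and $\beta=\alpha^{k/(k+1)}$, where $c>0$ is small and depends only on $k$. Let $n=\lfloor T/d\rfloor$. If $n<1/\alpha$, then $d^{1/3}(\sigma T)^{2/3}=O_k(d)$ and Theorem 5 suffices. We therefore assume $n\ge1/\alpha$.

**Step 1 (The noise distribution).** Define $w_1$ by $\beta+4\alpha(e^{w_1/\alpha}-1)=1/2$. For small $c$, we have $4\alpha\le\beta\le1/100$ and $\alpha\le w_1\le\beta$. Let $Y$ have the density $f$ that is symmetric about $w_1$ and satisfies
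$$f(w)=\begin{cases}0&\text{if }w<-2\beta,\\ 1+w/(2\beta)&\text{if }-2\beta\le w<0,\\ 4e^{w/\alpha}&\text{if }0\le w\le w_1.\end{cases}$$
Its CDF $H$ equals $(w+2\beta)^2/(4\beta)$ on $[-2\beta,0]$, and it equals $\beta+\alpha(f(w)-4)$ on $[0,w_1]$.

Let $\xi=Y-w_1$, which has mean zero. Since $\alpha f(w_1)\le1/2$,
$$\mathbb E|\xi|^k\le2\beta(3\beta)^k+\frac1\alpha\int_0^\infty z^ke^{-z/\alpha}\,dz=O_k(\alpha^k),$$
which is at most $\sigma^k$ for small $c$.

Present each standard basis vector $n$ times. For $\omega\in\{0,1\}^d$ and a number $\Delta\le\alpha$ chosen below, set
$$\theta_i=\tfrac12+w_1+\omega_i\Delta.$$
The valuation for the $i$-th basis vector is then $z+Y\in[0,1]$, where $z=1/2+\omega_i\Delta$.

**Step 2 (The cost of a price).** The price $z+w$ earns $(z+w)(1-H(w))$, whose derivative is $1-H(w)-(z+w)f(w)$. This derivative is at least $1/4$ for $w<0$, and at most $-f(w)/4$ on $(0,2w_1)$. For $w\ge2w_1$, the revenue is at most $\beta$. The optimum is therefore $w=0$, and the regret $G(w)$ of the price $z+w$ satisfies
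$$G(w)\ge\frac{|w|}4\quad(w\le0),\qquad G(w)\ge\frac{H(w)-\beta}4\quad(w\ge0).\tag{19}$$
In particular, the regrets of any one price under $\omega_i=0$ and $\omega_i=1$ sum to at least $\Delta/8$.

**Step 3 (The information in a price).** Let $\varphi=f^2/\min\{H,1-H\}$ in the interior of the support, and let $\varphi=0$ elsewhere. We claim that
$$\varphi(w')\lesssim\frac1\beta+\frac{G(w)}{\alpha^2}\qquad\text{whenever }|w'-w|\le\alpha.\tag{20}$$
On the two linear pieces of $f$, we have $\varphi=1/\beta$. On $[0,2w_1]$, we have $\min\{H,1-H\}\ge\max\{\beta,\alpha f\}$. This proves (20) when $f(w')\le32$.

Otherwise, $\varphi(w')\le f(w')/\alpha$. Let $w''=\min\{w',2w_1-w'\}$. Then $f(w'')=f(w')$ and $w\ge w''-\alpha\ge0$. By (19),
$$4G(w)\ge H(w''-\alpha)-\beta=\alpha\Big(\frac{f(w')}e-4\Big)\ge\frac{\alpha f(w')}5,$$
which completes the proof of (20).

Now fix a price. Let $q_0$ and $q_1$ be its refusal probabilities under $\omega_i=0$ and $\omega_i=1$, and let $\bar q$ be their average. For either value of $\omega_i$,
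$$
\begin{aligned}
\mathrm{KL}\big(\mathrm{Ber}(q_{\omega_i})\,\|\,\mathrm{Ber}(\bar q)\big)
&\le(\sqrt{q_0}-\sqrt{q_1})^2+\big(\sqrt{1-q_0}-\sqrt{1-q_1}\big)^2\\
&\lesssim\Delta^2\Big(\frac1\beta+\frac G{\alpha^2}\Big),
\end{aligned}\tag{21}
$$
where $G$ is the regret of the price under that value of $\omega_i$. The last step integrates the derivatives of $\sqrt H$ and $\sqrt{1-H}$ over an interval of length $\Delta$ and applies (20).

**Step 4 (Averaging over $\omega$).** For a small absolute constant $c'\in(0,1]$, set
$$\Delta=c'\min\big\{(\alpha^2/n)^{1/3},\,(\beta/n)^{1/2}\big\}.$$
Since $n\ge1/\alpha$, we have $\Delta\le\alpha$.

Fix $i$ and all coordinates of $\omega$ other than $\omega_i$. Let $\mathbb P_0$ and $\mathbb P_1$ be the two laws of the transcript, and let $r_0$ and $r_1$ be the expected regrets in the rounds with the $i$-th basis vector. Let $\bar{\mathbb P}$ be the law obtained when these rounds are answered with the averaged probabilities $\bar q$. By (21) and the chain rule,
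$$\mathrm{KL}(\mathbb P_a\,\|\,\bar{\mathbb P})\lesssim\Delta^2\Big(\frac n\beta+\frac{r_a}{\alpha^2}\Big),\qquad a\in\{0,1\}.$$

If $r_0+r_1\le n\Delta$, both divergences are $O(c'^2)$. Pinsker's inequality then gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$, and Step 2 gives $r_0+r_1\ge n\Delta/16$. Thus $r_0+r_1\ge n\Delta/16$ in every case.

Averaging over $\omega$ and summing over $i$, some instance has regret at least
$$\frac{dn\Delta}{32}\ge c_k\min\Big\{d^{1/3}(\sigma T)^{2/3},\ \sqrt{d\,\sigma_kT}\Big\}.\qquad∎$$

## C Proof of Theorem 9 (Adaptively Chosen Features)

We use the following inequality of Zhou et al. (2021, Theorem 4.1). Let $z_t\in\mathbb R^D$ be predictable with $\|z_t\|\le\Lambda$. Let $\zeta_t$ be martingale differences with $|\zeta_t|\le R$ and conditional variance at most $\nu^2$. Put $V_t=\lambda\,\mathrm{Id}+\sum_{\ell\le t}z_\ell z_\ell^\top$. With probability at least $1-\delta$, for all $t$,
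$$\Big\|\sum_{\ell\le t}z_\ell\zeta_\ell\Big\|_{V_t^{-1}}\le8\nu\sqrt{D\log\Big(1+\frac{t\Lambda^2}{D\lambda}\Big)\log\frac{4t^2}\delta}+4R\log\frac{4t^2}\delta.\tag{22}$$

**Modified policy.** Start from $B=d^2$, and set
$$\bar\gamma=\frac{\bar s}d,\qquad M=1,\qquad\tau_j=\frac{c\,h_j^2}{dL^5g_j^2}$$
for a small absolute constant $c$. Everything else is unchanged.

**Modified Lemma 10.** The count in Step 1 holds for every feature sequence. It now gives $O(d^2L^7(1+\bar\gamma^2/\epsilon^2))=O(L^7B)$ rounds. The shifts $b_j$ and the validity of each level are still deterministic.

In Steps 3–6, we condition on the past and the current feature vector, instead of on the lower levels. Whether the current center satisfies $|e_t|\le h_{j-1}$ is determined by this information. In every round where it does, the bounds on hit probabilities hold conditionally, and so do (8) and (9) at a valid level.

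For the tests, replace the hit indicator in all other rounds by an independent Bernoulli variable satisfying the same probability bound. The Chernoff bounds then apply by stochastic domination. The replacement has no effect on the event that level $j-1$ is accurate.

For the regression at a valid level, define
$$\zeta_\ell=\big(Z_\ell-\mathbb E[Z_\ell\mid\text{past},x_\ell]\big)\,\mathbf 1\{|e_\ell|\le h_{j-1}\}.$$
By (9) and (2), we may take $\nu\lesssim Lg_j$ and $R\lesssim L2^Ig_j\lesssim L(dL)^{1/4}g_j$. Apply (22) with $D=d+1$ and $\delta$ inverse polynomial in $dT$. On the event that level $j-1$ is accurate, the first term of (10) is then at most
$$\sqrt{\tau_j}\cdot O\big(\sqrt d\,L^{5/2}g_j\big)\le h_j/2$$
in every round where the level passes on an estimate. The bounds on the other two terms of (10) hold for every feature sequence. Induction over the levels gives (a) and (b) as before.

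**Conclusion.** The proof of Lemma 11 uses only martingale concentration, so it applies unchanged. The condition $\gamma\le\bar\gamma$ now reads $B\ge(d\gamma T)^{2/3}$. The argument of Appendix A.3, with
$$B^*=d^2+(sT)^{2/3}+(d\gamma T)^{2/3},$$
gives $R_T\lesssim L^7B^*$. ∎
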